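\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FFF}{\texttt{FFF}$_k$}
\newcommand{\ADJ}{\texttt{ADJ}$_k$}
\newcommand{\kv}[2]{\langle #1;\,#2\rangle}

\begin{document}

\title{Clique counting in MapReduce:\\a shorter analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finocchi, Finocchi, and Fusco proved that, for every constant $k\ge3$, their three-round MapReduce algorithm counts the $k$-cliques of an $m$-edge graph with total space $O(m^{3/2})$, work $O(m^{k/2})$, local space $O(m)$, and local running time $O(m^{(k-1)/2})$. The input edges are assumed to carry the degrees of their endpoints. We give a shorter proof of this theorem, for the same algorithm and under the same assumptions. It uses no degree threshold and no phase-by-phase accounting: all four bounds come from one standard inequality.

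The same inequality shows that the middle round can be avoided, since a simpler two-round algorithm meets the same worst-case bounds. We also reprove the accuracy guarantees of the two accompanying sampling estimators, which hold when the sampling rate is large enough, without the Hajnal--Szemer\'edi theorem.

\bigskip
\noindent{\bf Keywords:} Clique counting, MapReduce, degree ordering, analysis of algorithms
\end{abstract}

\section{Introduction}

Counts of small cliques are among the basic statistics of a network. They are also expensive to obtain: a graph with $m$ edges can have $\Theta(m^{k/2})$ cliques on $k$ nodes. On large inputs one would therefore like to spread the enumeration over many machines, while keeping the exchanged data far smaller than the number of cliques.

For triangles, Suri and Vassilvitskii~\cite{SV11} gave a MapReduce algorithm that orders nodes by degree and uses $O(m^{3/2})$ total space. Afrati {\em et al.}~\cite{AFU13} handled larger subgraphs through multiway joins, at a communication cost that increases with $k$. Finocchi, Finocchi, and Fusco~\cite{FFF14} then showed that total space $O(m^{3/2})$ and work $O(m^{k/2})$ can be achieved together for every constant $k\ge3$. Their algorithm, \FFF, is the subject of this paper. Further related work is reviewed in Appendix A.

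The proof in~\cite{FFF14} is already elementary, and it is the simplest earlier proof of that theorem known to us. It first bounds the number of higher-ranked neighbors of a node by separating degrees above and below $\sqrt m$. It then goes through the map and reduce phases three times: for total space, for local space, and for running time. We show that these case distinctions are unnecessary.

\paragraph{Our results.} Throughout, $k\ge3$ is a constant and edges carry the degrees of their endpoints, as in~\cite{FFF14}.
\begin{itemize}
\item We prove the main theorem of~\cite{FFF14} in full (Theorem~\ref{th:main}). Only two steps of \FFF\ compute anything, and both cost a power of the number of higher-ranked neighbors of one node. A one-line inequality bounds these powers. All remaining steps forward data, and a single argument covers them.

\item We show that two rounds suffice for the same four worst-case bounds (Theorem~\ref{th:two}). The algorithm sends one adjacency list along each edge and needs no join.

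\item We obtain both concentration theorems of~\cite{FFF14} from one short calculation (Theorem~\ref{th:sampling}). As in~\cite{FFF14}, the expected number of sampled cliques must be large enough. For color-based sampling and constant relative error, the threshold we prove is of order $m^{(k-2)/2}\ln m$, where~\cite{FFF14} states $m^{k-2}\ln m$.
\end{itemize}

\noindent The ingredients are known, and our contribution is the shorter route to these results. The inequality is the usual reason why the $h$-index of a graph is at most $\sqrt{2m}$ (see Eppstein and Spiro~\cite{ES09}). Summing it over all nodes is done as in~\cite{FFF14}. Gathering the oriented adjacency lists of neighbors is a standard method for triangles~\cite{AKM17}. The tail estimate follows Ghosh and Goldstein~\cite{GG09} and Arratia and Baxendale~\cite{AB13}. Everything we use is proved in Appendix B, and the proof of Theorem~\ref{th:main} depends on no other result.

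\section{Preliminaries}
\label{se:prelim}

Let $G$ be a simple undirected graph with $m\ge1$ edges and no isolated nodes, and let $q_k$ be its number of $k$-cliques. A node $u$ has neighborhood $\Gamma(u)$ and degree $d(u)$. The total order $\prec$ sorts nodes by increasing degree and breaks ties by label. Following~\cite{FFF14}, we write $\Gamma^+(u)=\{x\in\Gamma(u): u\prec x\}$ for the set of {\em high-neighbors} of $u$, $\Gamma^-(u)$ for the set of its other neighbors, and $G^+(u)$ for the subgraph induced by $\Gamma^+(u)$. We put $d^+(u)=|\Gamma^+(u)|$. Every edge has exactly one smaller endpoint, so $\sum_u d^+(u)=m$.

The input contains each edge once in each direction, with degrees attached. Labels and counters occupy $O(1)$ words, and hidden constants depend only on $k$.

\paragraph{MapReduce.} In a round, a map function is applied to each $\kv{key}{value}$ pair, the results are grouped by key, and a reduce function is applied to each group~\cite{KSV10}. One application of either function is an {\em instance}. {\em Local space} and {\em local running time} refer to a single instance, including its input and output. {\em Total space} and {\em work} are the sums of these quantities over all instances. In particular, total space bounds the communication. As in~\cite{FFF14}, the answer is returned as per-node counts whose sum is $q_k$.

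\paragraph{Local counting.} Given the edge list of a graph on at most $d$ nodes, a reducer counts its $(k-1)$-cliques by brute force in $O(d^2)$ space and $O(d^{k-1})$ time. This is the time that the analysis in~\cite{FFF14} allots to the step. Explicitly, for $k=3$ the reducer counts the edges. For $k\ge4$ it numbers the endpoints by linear search and fills an adjacency matrix, in time $O(d^3)$, and then tests the $(k-1)$-subsets one at a time.

\section{Exact counting}

Algorithm \FFF\ assigns each clique to its $\prec$-smallest node $u$, which finds it inside $G^+(u)$. To learn $G^+(u)$, node $u$ asks, for every pair $x\prec y$ of its high-neighbors, whether $x$ and $y$ are adjacent. We call the record $\kv{(x,y)}{u}$ a {\em query of $u$}. Algorithm~\ref{alg:fff} gives the details of the three rounds.

\begin{description}
\item[Round 1:] {\em collecting.} Each node gathers its high-neighbors.
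\item[Round 2:] {\em asking.} The queries are written and matched against the edges.
\item[Round 3:] {\em counting.} Matched queries return to their nodes, which count locally.
\end{description}

\begin{algorithm}[ht]
\caption{: \FFF\ (from~\cite{FFF14})}\label{alg:fff}
\smallskip
\begin{tabular}{@{}ll@{}}
{\bf Map 1} & on $\kv{(u,v)}{\emptyset}$ with $u\prec v$, emit $\kv{u}{v}$\\
{\bf Reduce 1} & on $\kv{u}{\Gamma^+(u)}$ with $d^+(u)\ge k-1$, emit the input\\[3pt]
{\bf Map 2} & on $\kv{(x,y)}{\emptyset}$ with $x\prec y$, emit $\kv{(x,y)}{\$}$\\
 & on $\kv{u}{\Gamma^+(u)}$, emit $\kv{(x,y)}{u}$ for all $x\prec y$ in $\Gamma^+(u)$\\
{\bf Reduce 2} & on $\kv{(x,y)}{U}$ with $\$\in U$, emit $\kv{(x,y)}{U\setminus\{\$\}}$\\[3pt]
{\bf Map 3} & on $\kv{(x,y)}{U}$, emit $\kv{u}{(x,y)}$ for all $u\in U$\\
{\bf Reduce 3} & on $\kv{u}{F}$, emit $u$ with the number of $(k-1)$-cliques formed by the edges $F$
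\end{tabular}
\end{algorithm}

\noindent The next statement is Theorem 1 of~\cite{FFF14}. Our proof opens Appendix B.

\begin{theorem}
\label{th:main}
For every constant $k\ge3$ and every graph with $m$ degree-labeled edges, \FFF\ computes $q_k$ with total space $O(m^{3/2})$ and work $O(m^{k/2})$. Each map or reduce instance takes $O(m)$ space and $O(m^{(k-1)/2})$ time.
\end{theorem}

The proof rests on the inequality $d^+(u)^2\le d^+(u)\,d(u)\le2m$. Some bound of this kind is unavoidable. For $k=3$, a map 2 instance writes $\binom{d^+(u)}{2}$ queries, so the theorem itself implies $d^+(u)^2=O(m)$.

\paragraph{Dropping the queries.} The middle term of the inequality has a meaning of its own: a node can afford to send its entire high-neighborhood to every neighbor. Hence $u$ need not ask about individual pairs. It can read $G^+(u)$ off the lists of its high-neighbors, as in Algorithm~\ref{alg:adj}.

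\begin{algorithm}[ht]
\caption{: \ADJ}\label{alg:adj}
\smallskip
\begin{tabular}{@{}ll@{}}
{\bf Map 1} & on $\kv{(u,v)}{\emptyset}$, emit $\kv{u}{v}$\\
{\bf Reduce 1} & on $\kv{v}{\Gamma(v)}$, sort $\Gamma^+(v)$ and emit $\kv{v}{(\Gamma^-(v),\Gamma^+(v))}$\\[3pt]
{\bf Map 2} & on $\kv{v}{(\Gamma^-(v),\Gamma^+(v))}$, emit $\kv{u}{(v,\Gamma^+(v))}$ for all $u\in\Gamma^-(v)\cup\{v\}$\\
{\bf Reduce 2} & on key $u$, find by merging all pairs $(x,y)$ with $x\in\Gamma^+(u)$, $y\in\Gamma^+(x)\cap\Gamma^+(u)$;\\
 & emit $u$ with the number of $(k-1)$-cliques formed by these edges
\end{tabular}
\end{algorithm}

\begin{theorem}
\label{th:two}
Under the assumptions of Theorem~\ref{th:main}, \ADJ\ computes $q_k$ in two rounds within the same four bounds.
\end{theorem}

This comparison concerns the worst case only. On a $t$-clique with $t^2$ leaves attached to each of its nodes, \FFF\ communicates $\Theta(t^3)$ words and \ADJ\ communicates $\Theta(t^4)$.

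\section{Approximate counting}

Two estimators are derived from \FFF\ in~\cite{FFF14} by writing only some of the queries. A $k$-clique $Q$ with smallest node $u$ is {\em sampled} if $u$ writes the queries for all pairs in $Q\setminus\{u\}$. In both schemes every clique is sampled with the same probability $\pi$. The estimate $\widetilde q_k$ is the number of sampled cliques divided by $\pi$, so its mean is $q_k$.

\paragraph{Plain pair sampling.} Each query is written independently with probability $p$. This gives $\pi=p^{(k-1)(k-2)/2}$.

\paragraph{Color-based sampling.} This scheme adapts an idea of Pagh and Tsourakakis~\cite{PT12}. Each node $u$ gives each of its high-neighbors one of $c$ colors uniformly at random, and queries only the monochromatic pairs. All choices are independent, including those made by different nodes $u$. This gives $\pi=c^{-(k-2)}$.

\begin{theorem}
\label{th:sampling}
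Let $k\ge3$, $q_k>0$, $0<\varepsilon\le1$, and $h=4k^22^{k/2}$. Put $r=2$ for plain pair sampling and $r=1$ for color-based sampling. If
\[
\pi\ \ge\ \frac{h\,m^{(k-1-r)/2}\ln m}{\varepsilon^2q_k},
\]
then $|\widetilde q_k-q_k|\le\varepsilon q_k$ with probability at least $1-1/m$.
\end{theorem}

\paragraph{Discussion.} Theorem~\ref{th:sampling} implies Theorems 2 and 3 of~\cite{FFF14}. There $h$ may depend on $\varepsilon$, so the case $\varepsilon>1$ follows from $\varepsilon=1$. The original argument splits the cliques into balanced independent classes by the Hajnal--Szemer\'edi theorem, and then applies Chernoff and union bounds. Ours needs no partition. The smaller exponent for color-based sampling comes only from the count of dependent cliques, and the original method would also give it. We do not revisit the lemma of~\cite{FFF14} on the space used by the estimators.

\section{Concluding remarks}

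The four bounds for \FFF\ are bounds on the maximum and the sum of $d^+(u)^j$, with $j=2$ for space and $j=k-1$ for time. This view shortens the proof and also points to the two-round algorithm. We have run no experiments. It would be useful to measure on which real networks saving a round outweighs the cost of sending whole lists.

\section*{Appendix A: extended related work}

Chiba and Nishizeki~\cite{CN85} list $k$-cliques sequentially in time $O(m\alpha^{k-2})$, where $\alpha$ is the arboricity. Shi {\em et al.}~\cite{SDS20} match this work in shared memory by means of low out-degree orientations. Intersecting degree-oriented adjacency lists is a standard way to list triangles~\cite{SW05}. Arifuzzaman {\em et al.}~\cite{AKM17} distribute it by storing, with each node, the lists of its high-neighbors. \ADJ\ uses this layout for $k$-cliques in MapReduce.

Later work on massively parallel computation aims at sublinear local space, which Theorem~\ref{th:main} does not offer. With such machines, Biswas {\em et al.}~\cite{BELMR20} count the $k$-cliques of an $n$-node graph in $O(\log\log n)$ rounds and $O(m\alpha^{k-2})$ total space. Liu and Seshadhri~\cite{LS24} count triangles in $O(1)$ rounds and $O(m\alpha)$ total space. These results concern different algorithms and tradeoffs.

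It is known that sums of locally dependent variables can be controlled without balanced colorings, for instance through the inequalities of Janson~\cite{J04}. Elenberg {\em et al.}~\cite{ESBD15} apply read-$k$ tail bounds to sampled subgraph counts. We use the size-bias argument because it can be given in full in a few lines.

\section*{Appendix B: proofs}

\subsection*{Exact counting}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Every high-neighbor of $u$ has degree at least $d(u)$, so
\begin{equation}
\label{eq:key}
d^+(u)^2\ \le\ d^+(u)\,d(u)\ \le\sum_{x\in\Gamma^+(u)}d(x)\ \le\ 2m .
\end{equation}
Since $\sum_ud^+(u)=m$, it follows for every $j\ge1$ that
\begin{equation}
\label{eq:powers}
\max_u d^+(u)^j\le(2m)^{j/2}
\qquad\text{and}\qquad
\sum_ud^+(u)^j\le m\,(2m)^{(j-1)/2}.
\end{equation}
The instance that writes the queries of $u$ and the instance that counts for $u$ each take $O(d^+(u)^2)$ space and $O(d^+(u)^{k-1})$ time. For these instances, the four bounds are \eqref{eq:powers} with $j=2$ and $j=k-1$.

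Every other instance only forwards or drops data, in space and time linear in its input. That input has size $O(m)$: apart from a marker ($\emptyset$ or $\$$), its values are distinct neighbors of the first node in its key. Each edge and each query is forwarded $O(1)$ times, so all forwarding together costs $O(m+\sum_ud^+(u)^2)=O(m^{3/2})$. As $k\ge3$, these costs are within the four bounds.

Finally, a query returns to $u$ exactly when its pair is an edge. Thus $u$ counts the $(k-1)$-cliques of $G^+(u)$, which correspond to the $k$-cliques with smallest node $u$. A node that is dropped in round 1, or gets no query back, has no such clique. Hence every $k$-clique is counted once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The pairs found by reducer $u$ are the edges of $G^+(u)$, each listed once, so the count is correct as above.

A node $v$ sends at most $d(v)+1$ copies of its list, which is $O(m)$ words by \eqref{eq:key}. A node $u$ receives the lists of distinct nodes, which is $O(m)$ words because $\sum_vd^+(v)=m$ and there are at most $2m$ nodes. Altogether one list is sent per edge and one per node, each of length at most $\sqrt{2m}$. Round 1 moves only $O(m)$ words in all. Reading and writing therefore cost $O(m)$ per instance and $O(m^{3/2})$ in total.

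Beyond this, node $u$ sorts its own list, scans it once for each of its $d^+(u)$ merges, and counts. These steps take $O(d^+(u)^2)$ space and $O(d^+(u)^{k-1})$ time, and \eqref{eq:powers} applies.
\end{proof}

\subsection*{Approximate counting}

The proof of the following lemma is that of~\cite[Proposition 4.1]{AB13}, written out for indicators and followed by Markov's inequality.

\begin{lemma}
\label{le:tail}
Let $X=\sum_iX_i$ be a finite sum of indicator variables with mean $\mu$, and let $\Delta>0$. Suppose that for each $i$ there is a random variable $Y_i$, independent of $X_i$, with $Y_i\le X\le Y_i+\Delta$. Then, for $0<\varepsilon\le1$,
\[
\Pr\{|X-\mu|>\varepsilon\mu\}\le2e^{-\varepsilon^2\mu/(4\Delta)}.
\]
\end{lemma}

\begin{proof}
Let $M(t)=E[e^{tX}]$. For $t\ge0$,
\[
M'(t)=\sum_iE[X_ie^{tX}]\ \le\ e^{t\Delta}\sum_iE[X_i]\,E[e^{tY_i}]\ \le\ \mu e^{t\Delta}M(t),
\]
and for $t\le0$ both inequalities are reversed. Integrating $M'/M$ from $0$ to $t$ gives $\ln M(t)\le\mu(e^{t\Delta}-1)/\Delta$ for either sign of $t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $E[e^{t(X-\mu)}]\le e^{\mu\Delta t^2}$ whenever $|t|\le1/\Delta$. Markov's inequality with $t=\pm\varepsilon/(2\Delta)$ bounds each tail by $e^{\mu\Delta t^2-|t|\varepsilon\mu}=e^{-\varepsilon^2\mu/(4\Delta)}$.
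\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sampling}]
Let $X_Q$ indicate that the $k$-clique $Q$ is sampled, and let $X=\sum_QX_Q=\pi\widetilde q_k$, with mean $\mu=\pi q_k$. Both schemes make one independent random choice for each node $u$ and each $r$-subset of $\Gamma^+(u)$. If $u$ is the smallest node of $Q$, then $X_Q$ depends only on the choices of $u$ for the $r$-subsets of $Q\setminus\{u\}$.

A clique that uses one of these choices consists of $u$, one of these $r$-subsets, and $k-1-r$ further nodes of $\Gamma^+(u)$. By \eqref{eq:key}, the number of such cliques, including $Q$, is at most
\[
\Delta=k^2(2m)^{(k-1-r)/2}.
\]
Let $Y_Q$ be the sum of the indicators of all remaining cliques. Then $Y_Q$ is independent of $X_Q$, and $Y_Q\le X\le Y_Q+\Delta$. The hypothesis and the choice of $h$ give $\varepsilon^2\mu\ge8\Delta\ln m$. By Lemma~\ref{le:tail}, the failure probability is at most $2/m^2$. This is at most $1/m$, since $q_k>0$ implies $m\ge3$.
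\end{proof}

\end{document}
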